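# Spurious Breaks in Bayesian Panel Models: An Exact Threshold at the Critical Duration Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how long a panel can be before the Bayesian break model of Smith, Timmermann and Zhu (2018) reports breaks that do not exist. The data have constant parameters, independent Gaussian errors, and nonrandom regressors with a constant second-moment matrix. We treat the critical case, in which the shape parameter of the duration prior equals $(m+1)/2$ and $m$ regressors are active. This includes the standard constant-hazard model with unknown mean and variance. For a fixed prior and a growing cross-section $n$, there is a sharp threshold at $\log T=H$, where $H$ is a constant times $n^{(m+1)/(m+3)}$. Below it, the posterior selects no break. Above it, the posterior selects $Te^{-(1+o(1))H}$ breaks, and the contraction rate $\log(nT)/(nT)$ fails. We characterize the constant for every $m$ through a recursion of Derrida–Retaux type and find it in closed form for $m=1$.

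**Keywords:** Structural breaks, Panel data, Variable selection, Posterior consistency, Derrida–Retaux recursion

**JEL classifications:** C11, C23, C52

## 1. Introduction

Bayesian break models often let a prior on regime durations determine the number of breaks (Yao 1984; Barry and Hartigan 1992; Fearnhead 2006; Adams and MacKay 2007; Koop and Potter 2007). Such a prior expects the number of breaks to grow in proportion to the sample length $T$. When the parameters are stable, the likelihood has to overturn this expectation.

Smith, Timmermann and Zhu (2018), henceforth STZ, combine a Poisson–Gamma duration prior with regime-specific variable selection in a panel of $n$ units. Their Theorem 1 states a contraction rate of $\log(nT)/(nT)$ for any relative size of $n$ and $T$. That theorem fixes the number of breaks, whereas their procedure estimates it, and their footnote 8 notes the lack of Bayesian theory for this step. We determine how far the freedom in $n$ and $T$ extends to the posterior they compute, in the critical case described next.

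Suppose that $m$ regressors are active and put $q=(m+1)/2$. Let $c$ be the shape parameter of the duration prior. Apart from its fit to the data, a regime of length $l$ receives posterior weight of about $\varepsilon l^{c-1-q}$, where $\varepsilon$ is proportional to $n^{-q}$. At $c=q$ these weights are on the border of summability, and all time scales contribute equally. This case arises without any tuning: a constant hazard has $c=1$, and an unknown mean and variance give $q=1$.

A Schwarz approximation puts the odds of one break against none at about $2\varepsilon\log T$, which suggests that the posterior is safe until $\log T$ is of order $1/\varepsilon$. We show that it fails much earlier. For Gaussian errors and a nonrandom design with constant second moments, the threshold as $\varepsilon\to0$ is
$$\log T=H:=(\gamma_q\varepsilon)^{-1/(1+q)},$$
where $\gamma_q$ depends only on $q$ and $\gamma_1=2/\pi^2$. Our upper and lower bounds match, including the constant. Beyond the threshold, the average regime under the posterior lasts $e^{(1+o(1))H}$ periods, however large $T$ is. The failure comes from clusters containing a diverging number of breaks, and it cannot be seen by comparing models with a bounded number of breaks.

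Our paper relates to two literatures. Barry and Hartigan (1992), Lee (1998), Lian (2010) and Du, Kao and Kou (2016) give sufficient conditions for Bayesian change-point methods to be consistent. Miller and Harrison (2013) prove inconsistency for the number of components in Dirichlet process mixtures. We know of no earlier work that identifies the order of the threshold studied here.

The second literature concerns depinning transitions. Our recursion is a variant of that of Derrida and Retaux (2014), in the form of the painting scheme of Hu, Mallein and Pain (2020). Here a new random amount enters at every branch point, which produces the exponents $1/(1+q)$. For $q=1$ we borrow the exponential ansatz of Derrida and Retaux, and the resulting constant $\pi/\sqrt2$ also appears in Theorem 1.10(ii) of Hu, Mallein and Pain. Those models are defined on trees. Our main task is to show that a tree recursion governs a sum over all partitions, in which overlapping regimes share data.

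Section 2 states the results and Section 3 concludes. The Appendix contains all proofs.

## 2. An Exact Threshold for Spurious Breaks

### 2.1. Model and notation

The fitted model splits $\{1,\dots,T\}$ into $K+1$ regimes of lengths $l_1,\dots,l_{K+1}\ge1$. In regime $k$,
$$y_{it}=X_{it}'\beta_k+\sigma_ku_{it},\qquad u_{it}\ \text{i.i.d. }N(0,1),\qquad X_{it}\in\mathbb R^r .$$
The prior probability of a partition is proportional to $\prod_kw(l_k)$, where
$$w(l)=\kappa\,\frac{\Gamma(c+l)}{l!},\qquad \kappa=\frac1{\Gamma(c)}\Big(\frac d{1+d}\Big)^c .$$
This is equation (8) of STZ with the common factor $(1+d)^{-T}$ removed.

Each regime independently draws a set $\iota$ of active regressors with probability $p(\iota)$, a variance $\sigma^2\sim IG(a,b)$, and active coefficients from $N(0,\sigma^2\sigma_\beta^2I)$. We write $\Pi(\cdot\mid Y)$ for the posterior.

**Assumption 1.** *The data follow the model with no break and parameters $(\beta_*,\sigma_*)$. The regressors are nonrandom, and $n^{-1}\sum_iX_{it}X_{it}'=Q$ for every $t$, with $Q$ positive definite. Among the sets with $p(\iota)>0$ that contain the support of $\beta_*$, there is one, $\iota_*$, contained in all the others.*

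Under the STZ prior, $\iota_*$ is the support of $\beta_*$. Without variable selection, it is the set of all regressors. Put $m=|\iota_*|$ and $q=(m+1)/2$, and let $Q_*$ be the submatrix of $Q$ indexed by $\iota_*$. Define
$$\varepsilon=\frac{\kappa v}{n^{q}},\qquad 
v=\frac{2\sqrt\pi\,p(\iota_*)}{\Gamma(a)\,\sigma_\beta^m\sqrt{\det Q_*}}\Big(\frac b{\sigma_*^2}\Big)^a\exp\Big(-\frac b{\sigma_*^2}-\frac{\|\beta_*\|_2^2}{2\sigma_*^2\sigma_\beta^2}\Big).\tag{1}$$

**Assumption 2.** *We have $c=q$. Limits are taken along a sequence of values of $(n,T,d)$ for which $\varepsilon\to0$. The quantities $r,Q,\beta_*,\sigma_*$ and the other hyperparameters are fixed.*

Assumption 2 covers a growing cross-section with a fixed prior. It also covers a single time series with a vanishing hazard.

We next define the constant $\gamma_q$. Consider a sequence of $k$ pairs $(s_i,x_i)\in[0,\infty)^2$ with distinct $s_i$. Set $R=0$ if $k=0$. Otherwise let $(s,x)$ be the pair with the largest first coordinate, and set
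$$R=s+x+(R_{\rm left}-s)_++(R_{\rm right}-s)_+ ,\tag{2}$$
where $R_{\rm left}$ and $R_{\rm right}$ are the values of $R$ for the subsequences on either side of that pair. Informally, $s_i$ is the log-length of a spurious regime and $x_i$ is its gain in log-likelihood. Noise produces the pattern about once in $e^R$ periods.

Let $\nu$ be the measure on $[0,\infty)$ with distribution function $F(x)=x^q/\Gamma(1+q)$, and let $d\,\mathrm{vol}_k=\prod_{i\le k}ds_i\,\nu(dx_i)$. Define $V_0=1$ and
$$V_k=\mathrm{vol}_k\{R\le1\},\qquad \gamma_q=\limsup_{k\to\infty}V_k^{1/k},\qquad H=(\gamma_q\varepsilon)^{-1/(1+q)} .$$
Lemma 2 in the Appendix shows that $0<\gamma_q<\infty$.

### 2.2. Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold. The following limits hold in probability.*

*(i) If $\limsup(\log T)/H<1$, then $\Pi(K=0\mid Y)\to1$.*

*(ii) If $\liminf(\log T)/H>1$, then for every $\delta\in(0,1)$,*
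$$\Pi\big(Te^{-(1+\delta)H}\le K\le Te^{-(1-\delta)H}\mid Y\big)\to1 .$$

*(iii) If $\log T=O(H)$, then $\Pi(K=0\mid K\le K_0,Y)\to1$ for every fixed $K_0$.*

Parts (ii) and (iii) can apply together. When $\log T=2H$, for example, the no-break model beats the one-break model, the two-break model, and every other model with a fixed number of breaks. Its posterior probability nevertheless tends to zero.

For $m=1$ the constant can be computed.

**Theorem 2.** *For $q=1$, we have $\sum_{k\ge0}V_ku^{2k}=\sec^2(u/\sqrt2)$ for $|u|<\pi/\sqrt2$. Hence $\gamma_1=2/\pi^2$ and*
$$H=\frac{\pi}{\sqrt{2\varepsilon}}=\pi\sqrt{\frac{n}{2\kappa v}} .$$

Spurious breaks put a floor under the estimation error. Let $\sigma_t$ denote the fitted standard deviation at date $t$.

**Corollary 1.** *Under the conditions of Theorem 1(ii), for every $\delta>0$,*
$$\Pi\Big(\frac1T\sum_{t=1}^T(\sigma_t-\sigma_*)^2\ge\frac{e^{-(1+\delta)H}}n\ \Big|\ Y\Big)\to1\quad\text{in probability.}$$

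The floor does not depend on $T$, and for small $\delta$ it exceeds $\log(nT)/(nT)$ by a positive power of $T$. The rate in Theorem 1 of STZ therefore cannot be extended to their prior on $K$ without restricting $T$, even when the likelihood is correct.

The same threshold governs exact recovery when true breaks are present.

**Corollary 2.** *Suppose the data have a fixed number of regimes, with arbitrary lengths $T_j$ and fixed parameter values that differ between adjacent regimes. Suppose each regime satisfies Assumption 1 with the same $Q$ and with $q_j\ge c$. Call regime $j$ critical if $q_j=c$, and let $H_j$ be its threshold. Let the prior be fixed, $n\to\infty$ and $\log T=o(n)$.*

*If $\limsup(\log T_j)/H_j<1$ for every critical regime, the posterior probability of the true partition tends to one in probability. If $\liminf(\log T_j)/H_j>1$ for some critical regime, it tends to zero in probability.*

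### 2.3. Examples

**Example 1 (Constant hazard).** Take $n=1$ and $c=1$, with an intercept as the only regressor and no selection. Each date is then a break independently with probability $h=\kappa/(1+\kappa)$, and each regime has a normal–inverse-gamma prior. Let the data be i.i.d. normal and let $h\to0$. In every sample beyond the threshold, the posterior frequency of breaks is
$$\frac KT=\exp\Big(-\frac{\pi+o(1)}{\sqrt{2vh}}\Big).$$

**Example 2 (Variable selection).** The baseline simulation of STZ has $c=2$ and four regimes with 3, 6, 7 and 5 active regressors. Consider its analogue with a nonrandom design as in Assumption 1. Selection makes the first regime critical, and Corollary 2 puts its threshold at $\log T_1\asymp n^{2/3}$. The one-break approximation would suggest $n^2$. This is an asymptotic statement about very long panels and does not call their simulation results into question.

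## 3. Conclusion

In the Gaussian fixed-design model with a critical duration prior, we have found the sample length at which spurious breaks appear, and their number thereafter, to first order on the logarithmic scale. A wider cross-section postpones their appearance, but by much less than a comparison of zero and one break suggests. We do not have a closed form for $\gamma_q$ when $q\ne1$, and we do not describe the window $\log T=(1+o(1))H$.

## Appendix. Proofs

Throughout, $C$ denotes a finite positive constant that may change from line to line. It may depend on fixed quantities, but not on $n,T,d$ or the number of breaks. Inequalities are asserted far enough along the sequence. We write $E[Z;\mathcal A]=E[Z\mathbf 1_{\mathcal A}]$.

### A.1. A single regime

By Assumption 1, the data in an interval $I$ form an exponential family with natural parameter $(\beta/\sigma^2,-1/(2\sigma^2))$. The log-partition function is proportional to $N_I=n|I|$. Let $\eta$ be the natural parameter, centered at the truth and standardized by the Fisher information. The likelihood ratio against the truth is
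$$\Lambda_I(\eta)=\exp\{N_I(\eta'S_I-\psi(\eta))\},\qquad \psi(\eta)=|\eta|^2/2+O(|\eta|^3).$$
Here $\psi$ is a fixed smooth convex function, and $S_I$ is the average over $t\in I$ of i.i.d. centered vectors. We may take these vectors to be defined for all $t\ge1$.

Let $\mu$ be the prior on $\eta$, and put
$$B(I)=\int\Lambda_I\,d\mu,\qquad W(I)=w(|I|)B(I).$$
Then $EB(I)=1$, and disjoint intervals give independent variables. The posterior probability of a partition is proportional to its *weight*, the product of $W$ over its regimes. Let $Z$ be the total weight of all partitions.

The component $\mu_*$ of $\mu$ with active set $\iota_*$ lies in a subspace of dimension $2q$ and has a positive continuous density near $0$. Every other component either stays away from $0$ or has a locally bounded density in a subspace of higher dimension. Therefore
$$\mu(|\eta|^2/2\le u)\sim\mu_*(|\eta|^2/2\le u)\sim vF(u)\qquad(u\downarrow0).\tag{3}$$
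The constant is $(2\pi)^qp(\iota_*)$ times the prior density of $(\beta_{\iota_*},\sigma^2)$ at the truth, divided by the square root of the information determinant $\det Q_*/(2\sigma_*^{2m+4})$. This equals $v$ in (1).

For each small $\xi>0$ and all sufficiently small $t_0>0$,
$$P(|S_I|\ge t)\le C\exp\{-(1-\xi)N_I\,t\min(t,t_0)/2\}\qquad(t>0).\tag{4}$$
To see this, choose finitely many unit vectors $\mathbf e$ such that $\max_{\mathbf e}\mathbf e'S\ge(1-\xi/4)|S|$ for all $S$. Then apply Markov's inequality to each $\Lambda_I(\min(t,t_0)\mathbf e)$.

The next lemma controls $B(I)$ through a test statistic, as is usual in posterior contraction arguments (Ghosal, Ghosh and van der Vaart 2000).

**Lemma 1.** *Let Assumption 1 hold. For each $\zeta>0$ there are statistics $G(I)\ge0$, depending only on the data in $I$, with the following properties.*

*(a) $B(I)\ge C^{-1}N_I^{-q}$ for all data.*

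*(b) $Ee^{G(I)}\le C$.*

*(c) For intervals $J\subset I$ and $x\ge0$, we have $E[B(I);G(J)\le x]\le CN_J^{-q}(1+x)^q$. If $x\le N_J/C$, the bound improves to $(1+\zeta)vN_J^{-q}F(x+C)$.*

*Proof.* For (a), restrict the integral to the ball $|\eta|\le t_0N_I^{-1/2}$ in the subspace of $\mu_*$. There the density is bounded below and $N_I\psi$ is bounded above. The linear term averages to zero over the ball, so Jensen's inequality gives the claim.

Put $G(I)=(1-2\xi)N_I\min(|S_I|,t_0)^2/2$. Then (b) follows from (4).

For (c), let $t\le t_0$ and $t'=t/(1-\xi)$. Writing $P_\eta$ for the law under parameter $\eta$, we have
$$E[B(I);|S_J|\le t]=\int P_\eta(|S_J|\le t)\,\mu(d\eta).$$
Let $\eta=\rho\mathbf e$ with $|\mathbf e|=1$ and $\rho\ge(1+\xi)t'$. On the event $|S_J|\le t$ we have $\eta'S_J\le t'\mathbf e'S_J+(\rho-t')t$. Since $E\Lambda_J(t'\mathbf e)=1$,
$$P_\eta(|S_J|\le t)\le\exp\Big\{-N_J\int_{t'}^\rho\big(\partial_u\psi(u\mathbf e)-t\big)du\Big\}\le\exp\{-N_J\min(\rho,4t_0)^2/C\}.$$
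The last step uses $\partial_u\psi(u\mathbf e)\ge(1-\xi)\min(u,4t_0)$, which holds by convexity when $t_0$ is small. Integrating and using (3),
$$E[B(I);|S_J|\le t]\le\mu(|\eta|\le(1+\xi)t')+CN_J^{-q}.$$
Take $t^2=2x/((1-2\xi)N_J)$ and $\xi$ small. Both bounds in (c) follow from (3) when $t<t_0$. When $t\ge t_0$, the first bound follows from $EB(I)=1$. ∎

We record two facts for $c=q$. The ratio $w(l)/(\kappa l^{q-1})$ depends only on $l$ and tends to one, so Lemma 1(a) gives
$$W(I)\ge\varepsilon/(C|I|).\tag{5}$$
Also $w(l)\le Cl^q$. By the arithmetic–geometric mean inequality, any collection of at most $j\le T$ lengths with sum at most $T$ satisfies
$$\prod w(l_i)\le(eT/j)^{Cj}.\tag{6}$$

### A.2. The recursion and the proof of Theorem 2

Recursion (2) runs on the Cartesian tree of $(s_1,\dots,s_k)$ (Vuillemin 1980). In this tree, $i$ is an ancestor of $j$ if $s_i$ is the largest value at the indices between $i$ and $j$ inclusive. Call a set $U=\{u_1<u_2<\cdots\}$ *closed* if it contains all ancestors of its elements. If $U$ is closed and $u_{h-1}<i<u_h$, then $s_i<\min(s_{u_{h-1}},s_{u_h})$.

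For any set $U$ of indices, define
$$D_y(U;s)=y-s_{u_1}+\sum_{h\ge2}(s_{u_{h-1}}-s_{u_h})_+,\qquad D_y(\emptyset;s)=0.$$
For $y\ge\max_is_i$,
$$(R-y)_+=\max_{U\text{ closed}}\Big\{\sum_{u\in U}x_u-D_y(U;s)\Big\}.\tag{7}$$
Indeed, a nonempty closed set consists of the root, at height $s$ say, and closed sets in the two subtrees. For such a set, $D_y(U)=y-s+D_s(U_{\rm left})+D_s(U_{\rm right})$. So (7) follows from (2) by induction.

The function $R$ is nondecreasing in each $x_i$. By (2),
$$R\ge x+\max(R_{\rm left},R_{\rm right}),\qquad R\ge x+R_{\rm left}+R_{\rm right}-s,\qquad R\ge\max_i(s_i+x_i).\tag{8}$$
Multiplying all coordinates by $y$ multiplies $R$ by $y$ and $\mathrm{vol}_k$ by $y^{k(1+q)}$. For $\lambda>0$, put
$$V_k(\lambda)=\int_{\max_i s_i\le1}e^{-\lambda(R-1)_+}\,d\,\mathrm{vol}_k ,$$
which is finite by (8).

**Lemma 2.** *(a) We have $0<\gamma_q<\infty$. For each $\gamma'\in(0,\gamma_q)$ there is a sequence of positive integers with $k_{i+1}=2k_i+1$ and $V_{k_i}\ge(\gamma')^{k_i}$.*

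*(b) If $0<z<1/\gamma_q$, then $\sum_kz^kV_k(\lambda)<\infty$ for some $\lambda$.*

*Proof.* (a) By (8), $V_k\le F(1)^k$. Put $\xi=1/(k+1)$, and join two sequences of length $k$ with $R\le1$ by a root with $s\in(1,1+\xi)$ and $x\le\xi$. The result has $R\le1+2\xi$. Rescaling gives
$$V_{2k+1}\ge C^{-1}(k+1)^{-1-q}V_k^2 .$$
Thus $(\log V_k)/(k+1)$ falls by at most $C\log(k+2)/(k+1)$ when $k$ is replaced by $2k+1$. Along the sequence started at $k_0$, these losses sum to $O(\log(k_0+2)/(k_0+1))$. Starting at $k_0=0$ shows that $\gamma_q>0$. Starting at a large $k_0$ that nearly attains the limit superior gives the second claim.

(b) Let $\bar V=\sum_kz^kV_k$. Let $E_j$ be the contribution of the region $R>1$ to $\sum_{k\le j}z^kV_k(\lambda)$, so $E_0=0$. Split a sequence at its root. If both subtrees have $R\le1$, use $R\ge x$. Otherwise (8) gives
$$R-1\ge x+(R_{\rm left}-1)_++(R_{\rm right}-1)_+ .$$
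Since $\int e^{-\lambda x}\nu(dx)=\lambda^{-q}$, we obtain for $\lambda\ge1$
$$E_{j+1}\le C_0+z\lambda^{-q}(2\bar VE_j+E_j^2),\qquad C_0=z\bar V^2\int e^{-(x-1)_+}\nu(dx).$$
For large $\lambda$, induction gives $E_j\le2C_0$ for all $j$. ∎

**Proof of Theorem 2.** For $q=1$, $\nu$ is Lebesgue measure. For $u,y\ge0$, let
$$M_k(u,y)=\mathrm{vol}_k\{\max\nolimits_is_i\le u,\ R\le u+y\},\qquad M_0=1.$$
Splitting at the root gives, for $k\ge1$,
$$M_k(u,y)=\sum_{i+j=k-1}\int_0^u\big(M_i(s,\cdot)*M_j(s,\cdot)\big)(u+y-s)\,ds,$$
where $*$ is convolution of functions on $[0,\infty)$. So $M_k$ is a homogeneous polynomial of degree $2k$, and $\sum_kM_k$ is a formal power series solving
$$M(u,y)=1+\int_0^u\big(M(s,\cdot)*M(s,\cdot)\big)(u+y-s)\,ds.\tag{9}$$
The formal solution is unique, because the two integrations raise the degree by two.

Let $f(u)=\sec^2(u/\sqrt2)$ and $g(u)=\sqrt2\tan(u/\sqrt2)$, so that $f'=fg$ and $g'=f$. The function $M(u,y)=f(u)e^{g(u)y}$ is analytic near the origin, and $M(0,\cdot)=1$. With $x=u+y-s$,
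$$\frac d{ds}M(s,u+y-s)=f(s)^2xe^{g(s)x}=\big(M(s,\cdot)*M(s,\cdot)\big)(x).$$
Hence $M$ solves (9). Setting $y=0$ gives $\sum_kV_ku^{2k}=f(u)$, whose radius of convergence is $\pi/\sqrt2$. ∎

### A.3. An upper bound for clusters of breaks

In Sections A.3–A.5, Assumptions 1 and 2 hold. For a fixed $A>0$, put
$$L=AH,\qquad z=\varepsilon L^{1+q}=A^{1+q}/\gamma_q .$$
A *cluster* is a sequence of integers $\omega=(\tau_0<\dots<\tau_k)$ with $k\ge0$. Its *gaps* are $I_i=(\tau_{i-1},\tau_i]$, with lengths $l_i$. Its weight is $W(\omega)=\prod_{i=1}^kW(I_i)$.

We approximate intervals on a multiscale grid, as in Arias-Castro, Donoho and Huo (2005). For an interval $I$ of length $l$, define the mesh
$$g=\max\big(1,\,2^{\lfloor\log_2l\rfloor-\lceil4\log_2L\rceil}\big).$$
Let $I^\circ$ be the largest subinterval of $I$ whose endpoints are multiples of $g$. Then $g\le l\le4L^4g$ and $|I\setminus I^\circ|\le2L^{-4}l$.

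**Lemma 3.** *Fix $A,\zeta,\lambda>0$. For each cluster $\omega$ in $[0,e^L]$ there is an event $\mathcal G_\omega$, determined by the data in its gaps, with the following properties. The intersection $\mathcal G$ of these events has probability at least $1-e^{-L}$. Moreover, $E[W(\omega);\mathcal G_\omega]\le\alpha(l_1,\dots,l_k)$, where for all $k\ge0$*
$$\alpha_k:=\sum_{l_1,\dots,l_k\le e^L}\alpha(l_1,\dots,l_k)\le e^{2\lambda}\big((1+\zeta)z\big)^kV_k(\lambda).$$

*Proof.* For $k=0$, take the sure event and $\alpha_0=1$. For $k\ge1$, choose $\zeta'$ with $(1+\zeta')^3=1+\zeta$, and take $G$ from Lemma 1 applied with $\zeta'$.

*Step 1: the events.* Let $\mathcal G_\omega$ be the event that $G(I_i^\circ)\le5L$ for all $i$ and that
$$\sum_{u\in U}G(I_u^\circ)\le D_L(U;\log l)+2L+C_1k\log L\tag{10}$$
for every $U$ such that $l_i\le l_{u_h}$ whenever $u_{h-1}<i<u_h$. By Lemma 1(b), the first condition fails for some cluster with probability at most $Ce^{-3L}$.

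For (10), fix $k$, $U$ and the integers $\lfloor\log_2l_u\rfloor$, $u\in U$. These determine $D_L(U;\log l)$ up to an error of at most $2k$. We count the possible families $(I_u^\circ)_{u\in U}$.

- The left endpoint of $I_{u_1}^\circ$ has at most $CL^4e^L/l_{u_1}$ positions.
- The distance from $I_{u_{h-1}}^\circ$ to $I_{u_h}^\circ$ is at most $2(u_h-u_{h-1})\max(l_{u_{h-1}},l_{u_h})$. Given the former interval, the left endpoint of the latter therefore has at most $CL^4(u_h-u_{h-1})\max(1,l_{u_{h-1}}/l_{u_h})$ positions.
- Each $|I_u^\circ|$ has at most $4L^4$ values.

Since $\prod_h(u_h-u_{h-1})\le e^k$, there are at most $L^{Ck}e^{D_L(U;\log l)}$ families. The intervals in a family are disjoint, so $E\exp\sum_uG(I_u^\circ)\le C^k$. For each $k$ there are at most $(3L)^k$ choices of $U$ and the integers. By Markov's inequality, (10) fails for some cluster with probability at most
$$e^{-2L}\sum_{k\ge1}L^{(C-C_1)k}.$$
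This is at most $e^{-2L}$ when $C_1$ is large, so $P(\mathcal G)\ge1-e^{-L}$.

*Step 2: the expected weight.* Put $\rho_l=1/l$ for $l>L^2$ and $\rho_l=C/l$ for $l\le L^2$, with $C\ge1$ large. Lemma 1(c) gives a constant $C_2$ such that, for $|I|=l$ and all $x\ge0$,
$$E[W(I);\,G(I^\circ)\le5L,\ G(I^\circ)+C_2\le x]\le(1+\zeta')^2\varepsilon\rho_lF(x).\tag{11}$$
Let $\Delta_1,\Delta_2,\dots$ be consecutive real intervals, starting at $0$, with lengths $\rho_1,\rho_2,\dots$. Then $|s-\log l|\le C\log L$ for $s\in\Delta_l$. The intervals with $l\le e^L$ fill $(0,L']$, where $L\le L'\le L+C\log L$.

Take distinct $s_i\in\Delta_{l_i}$ and put $x_i=G(I_i^\circ)+C_2$. Every set that is closed for $s$ is covered by (10). So on $\mathcal G_\omega$, identity (7) gives $(R(s,x)-L')_+\le2L+Ck\log L$. Hence
$$\mathbf 1_{\mathcal G_\omega}\le e^{2\lambda}\,e^{C\lambda k(\log L)/L}\;e^{-\lambda(R(s,x)/L'-1)_+}\prod_i\mathbf 1\{G(I_i^\circ)\le5L\}.$$
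The gaps are independent, and the factor involving $R$ is nonincreasing in each $x_i$. We may therefore apply (11) one coordinate at a time. Averaging over $s\in\prod_i\Delta_{l_i}$ bounds $E[W(\omega);\mathcal G_\omega]$ by
$$\alpha(l_1,\dots,l_k):=e^{2\lambda}\big(e^{C\lambda(\log L)/L}(1+\zeta')^2\varepsilon\big)^k\int_{s\in\prod_i\Delta_{l_i}}e^{-\lambda(R/L'-1)_+}\,d\,\mathrm{vol}_k .$$
The integrals sum over the lengths to $(L')^{k(1+q)}V_k(\lambda)$. Since $L'/L\to1$, the lemma follows. ∎

If $A<1$, then by Lemma 2(b) we can choose $\zeta$ and $\lambda$ so that
$$\sum_{k\ge0}(1+\zeta)^k\alpha_k\le C.\tag{12}$$

### A.4. A matching lower bound

**Lemma 4.** *Fix $A>1$ and $\delta>0$, and let $T_+=\lceil e^{(1+\delta)L}\rceil$. With probability tending to one, the clusters in $[1,T_+-1]$ have total weight at least $LT_+/\varepsilon$.*

*Proof.* We use a truncated second moment. Choose $\gamma'<\gamma_q$ with $z\gamma'>1$. By Lemma 2(a) there is $k\in[C_3\log L,\,3C_3\log L]$ with $V_k\ge(\gamma')^k$. The constant $C_3$ is chosen at the end.

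*Step 1: truncation.* For $|I|\ge\lfloor L^5\rfloor$ and integers $1\le j\le L+1$, let
$$b_j(I)=\int_{\{j-1<N_{I^\circ}|\eta|^2/2\le j\}}\Lambda_{I^\circ}(\eta)\,\mathbf 1\{\log\Lambda_{I^\circ}(\eta)\le j+L^{2/3}\}\,\mu_*(d\eta).$$
For $\eta$ in this shell, $\log\Lambda_{I^\circ}(\eta)$ has mean at most $j+1$ and variance $O(L)$ under $P_\eta$. Chebyshev's inequality and the continuity of the density of $\mu_*$ give, uniformly in $I$ and $j$,
$$w(|I|)\,Eb_j(I)=(1+o(1))\,\frac\varepsilon{|I|}\,\nu((j-1,j]).\tag{13}$$
The mass of the shell, multiplied by $|I|w(|I|)$, is $O(\varepsilon L^q)=o(1)$. So $f_j(I):=|I|w(|I|)b_j(I)$ satisfies
$$Ef_j(I)\le1,\qquad f_j(I)\le e^{j+L^{2/3}}.\tag{14}$$

By (4), with probability tending to one, $|S_J|\le CLN_J^{-1/2}$ for all intervals $J\subset(0,T_+]$. Let $J$ be either piece of $I\setminus I^\circ$, so that $N_J/N_{I^\circ}=O(L^{-4})$. On this event, for $\eta$ in any of the shells,
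$$|\log\Lambda_J(\eta)|\le CL^{3/2}(N_J/N_{I^\circ})^{1/2}+CLN_J/N_{I^\circ}=O(L^{-1/2}).$$
Consequently, uniformly over such intervals $I\subset(0,T_+]$,
$$B(I)\ge(1-o(1))\sum_jb_j(I).\tag{15}$$

*Step 2: the first moment.* Call $(l_i,j_i)_{i\le k}$ *admissible* if
$$l_i=\lfloor L^5e^{s_i}\rfloor,\qquad j_i=\lceil x_i\rceil\ge1$$
for some $(s,x)$ with $R(s,x)\le L$. Fix one such witness $(s,x)$ for each admissible sequence. With $\ell=\lceil L^5e^L\rceil$, define
$$\Phi=\sum_{\tau_0=1}^{\ell}\ \sum_{(l,j)\text{ admissible}}\ \prod_{i=1}^k\frac{f_{j_i}(I_i)}{l_i},$$
where the cluster starts at $\tau_0$ and has gap lengths $l_i$. The variable $\Phi$ depends only on the data in $(0,(k+1)\ell]$. The values of $s$ that round to a given $l$ have Lebesgue measure at most $1/l$. So (13) gives
$$E\Phi\ge\ell\,\big((1-o(1))\varepsilon\big)^k\,\mathrm{vol}_k\{R\le L\}\ge\ell\,\big((1-o(1))z\gamma'\big)^k.\tag{16}$$

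*Step 3: classes with a tree structure.* Let $g_i$ be the mesh of $I_i$. Sort the terms of $\Phi$ into classes by the Cartesian tree of the witness and, for each $i$, by

- $j_i$, $\lfloor\log_2l_i\rfloor$ and $|I_i^\circ|/g_i$;
- the residue modulo $\lceil L^6\rceil$ of the left endpoint of $I_i^\circ$ divided by $g_i$.

There are at most $L^{Ck}=e^{o(L)}$ classes.

Let $\omega$ and $\tilde\omega$ be clusters in the same class, and put $U=\{i:I_i^\circ=\tilde I_i^\circ\}$. If $i\notin U$, then $\tilde I_i^\circ$ is a translate of $I_i^\circ$ by at least $L^6g_i$. In either cluster, gap $i$ and its descendants together form an interval of length at most $4kL^4g_i<L^6g_i/2$. These two intervals are therefore disjoint. In particular no descendant of $i$ lies in $U$, so $U$ is closed.

Each maximal run of consecutive indices outside $U$ lies in the subtree of one of its members. Its gaps in $\omega$ are thus disjoint from its gaps in $\tilde\omega$. Different runs are separated by a common interval $I_u^\circ$ with $u\in U$. Hence the intervals $I_i^\circ$ and $\tilde I_i^\circ$, $i\le k$, are pairwise disjoint apart from the coincidences indexed by $U$.

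Let $s$ be the witness of $\omega$. By independence, (14) and (7),
$$E\prod_if_{j_i}(I_i)f_{j_i}(\tilde I_i)\le\exp\Big(\sum_{u\in U}j_u+kL^{2/3}\Big)\le\exp\big(D_L(U;s)+k+kL^{2/3}\big).\tag{17}$$

*Step 4: the second moment.* Fix $\omega$ and a nonempty $U$. We sum $\prod_i1/\tilde l_i$ over those $\tilde\omega$ in the class that give this $U$. For $i\notin U$, the length $\tilde l_i$ lies in a fixed dyadic range, over which $1/\tilde l_i$ sums to at most one.

Given these lengths, the breaks of $\tilde\omega$ form $|U|+1$ rigid groups. For $u\in U$, each endpoint of $\tilde I_u$ has at most $g_u\le l_u$ positions. So the group between gaps $u_{h-1}$ and $u_h$ has at most $\min(l_{u_{h-1}},l_{u_h})$ positions. The first and last groups have at most $l_{u_1}$ and $l_{\max U}$ positions. Since $1/\tilde l_u\le2/l_u$, the sum is at most
$$2^k\,l_{u_1}\prod_{h\ge2}\min\big(1,l_{u_h}/l_{u_{h-1}}\big)\le C^k\ell\,e^{-D_L(U;s)}.$$
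The final bound also holds for $U=\emptyset$, since $\tilde\tau_0$ has $\ell$ positions.

The factor $e^{-D_L(U;s)}$ cancels the corresponding factor in (17). There are at most $2^k$ sets $U$, and $\sum_\omega\prod_i1/l_i\le\ell$ within a class. So the sum over one class has second moment at most $\ell^2C^ke^{kL^{2/3}}$. Minkowski's inequality over the classes gives
$$E\Phi^2\le\ell^2e^{o(L)}\le(E\Phi)^2e^{o(L)} .$$

*Step 5: averaging.* The interval $(0,T_+-1]$ contains $\lfloor(T_+-1)/((k+1)\ell)\rfloor=e^{(\delta+o(1))L}$ disjoint blocks, each carrying an independent copy of $\Phi$. For each block, the grids are anchored at its left endpoint, which does not affect (15). By Chebyshev's inequality, the sum of the copies exceeds half its mean with probability tending to one. By (15) and (16), the total weight of the clusters is then at least
$$\frac{T_+}{3(k+1)}\big((1-o(1))z\gamma'\big)^k .$$
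Since $1/\varepsilon=O(L^{1+q})$, this exceeds $LT_+/\varepsilon$ when $C_3$ is large. ∎

### A.5. Proof of Theorem 1

**Parts (i) and (iii).** Choose $A$ with $T\le e^L$. In part (i), take $A<1$ and arrange (12). As $I$ ranges over the initial and final intervals of the sample, $I^\circ$ takes $O(L^5)$ values. By Lemma 1(b), with probability tending to one, $G(I^\circ)\le C\log L$ for all of them. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$.

Consider a partition with $K\ge1$ breaks, and single out a longest regime. Its length is at least $T/(K+1)$. If it is the first or last regime, the breaks form one cluster. Otherwise it separates the breaks into two clusters.

We bound the expected weight on $\mathcal G'$ by keeping only the constraints attached to these disjoint pieces. By Lemma 1(c), a first or last regime of length $l$ contributes at most $C\varepsilon(\log L)^q/l$. An interior longest regime has $G(I^\circ)\le5L$ and contributes at most $C\varepsilon L^q(K+1)/T$. The clusters are covered by Lemma 3. Summing over all lengths except the longest, the partitions with $K\ge1$ have expected weight on $\mathcal G'$ at most
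$$\frac{C\varepsilon}T(\log L)^{2q}\Big[\varepsilon L\sum_k(k+2)\alpha_k+\varepsilon^2L^{2+q}\sum_{k,k'}(k+k'+3)\alpha_k\alpha_{k'}\Big].$$
In part (i), the sums are bounded by (12). In part (iii), only $k,k'\le K_0$ are needed, and Lemma 3 bounds these finitely many terms. Both $\varepsilon L$ and $\varepsilon^2L^{2+q}$ are $O(L^{-q})$, so the display is $o(\varepsilon/T)$. By (5), the no-break partition has weight at least $\varepsilon/(CT)$. Markov's inequality proves both parts.

**Part (ii), upper bound.** Take $A=1-\delta/2$ and arrange (12). Divide the dates into $J=\lceil T/T_-\rceil$ windows of length at most $T_-=\lfloor e^L\rfloor$. Let $Z^+$ be the total weight when a partition with $K$ breaks receives an extra factor $(1+\zeta)^K$.

The breaks in any one window form a cluster. At most $J+1$ regimes are not gaps of these clusters, and they are determined by the first and last break in each window. Let $Z^{\rm out}$ be the sum, over the choices of these first and last breaks, of the product of $W$ over those regimes. Then
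$$Z^+\le Z^{\rm out}\prod_{j=1}^J(1+\Psi_j),\qquad \Psi_j=\sum_{\omega\text{ in window }j}(1+\zeta)^{k+1}W(\omega),$$
where $k$ is the number of gaps of $\omega$. There are at most $(T_-^2+1)^J$ choices, so (6) gives $EZ^{\rm out}\le e^{CJL}$.

Let $\mathcal G_j$ be the event $\mathcal G$ shifted to window $j$. We have $E[\Psi_j;\mathcal G_j]\le CT_-$ by (12), $E\Psi_j\le e^{CT_-}$ by (6), and $P(\mathcal G_j^c)\le1/T_-$. Jensen's inequality yields
$$E\log(1+\Psi_j)\le\log(1+CT_-)+P(\mathcal G_j^c)\log\Big(1+\frac{e^{CT_-}}{P(\mathcal G_j^c)}\Big)\le CL .$$
Jensen's inequality under the posterior gives $\log(1+\zeta)\,E_\Pi[K\mid Y]\le\log(Z^+/Z)$. Since $Z\ge\varepsilon/(CT)$,
$$E\,E_\Pi[K\mid Y]\le CJL=o\big(Te^{-(1-\delta)H}\big).$$
Markov's inequality gives the upper bound.

**Part (ii), lower bound.** Choose the constants in Lemma 4 so that $\log T_+\le(1+\delta/2)H$ and $T/T_+\ge e^{H/C}$. Divide the sample into $\lfloor T/T_+\rfloor$ windows of length $T_+$ and a remainder. Let $J$ now be the number of windows in which the conclusion of Lemma 4 holds. By Markov's inequality, $J\ge T/(2T_+)$ with probability tending to one.

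Choose one cluster in each of these $J$ windows. The remaining $J+1$ regimes have total length at most $T$. By (5) and the arithmetic–geometric mean inequality,
$$Z\ge\Big(\frac{LT_+}\varepsilon\Big)^J\Big(\frac{\varepsilon(J+1)}{CT}\Big)^{J+1}\ge\Big(\frac L{2C}\Big)^J\frac\varepsilon{2CT_+}\ge e^{T/T_+}.$$
Put $K_1=\lceil T/(L^2T_+)\rceil$. There are at most $(eT/K_1)^{K_1}$ partitions with fewer than $K_1$ breaks. By (6) and $EB(I)=1$, their expected total weight is at most
$$(eT/K_1)^{CK_1}=e^{o(T/T_+)}.$$
Hence $\Pi(K<K_1\mid Y)\to0$ in probability. Finally, $K_1\ge Te^{-(1+\delta)H}$. ∎

### A.6. Proofs of the corollaries

**Proof of Corollary 1.** Condition on the partition and the active sets. The variances are then independent inverse gamma variables, with shape $a+N_I/2$ in regime $I$. By Stirling's inequality, the density of $\log\sigma^2$ is at most $(a+N_I/2)^{1/2}$, whatever the data. So there is a constant $t>0$ such that $|\sigma-\sigma_*|>tN_I^{-1/2}$ with conditional probability at least $1/2$.

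Each regime in which this happens contributes at least $t^2/n$ to the sum of squared errors. By Hoeffding's inequality, there are at least $K/4$ such regimes with conditional probability at least $1-e^{-K/8}$. Theorem 1(ii), applied with a smaller $\delta$, completes the proof. ∎

**Proof of Corollary 2.** Take likelihood ratios against the true path. By (4) and $\log T=o(n)$, with probability tending to one,
$$|S_J|^2\le C\log(nT)/N_J=o(1)$$
for every interval $J$ inside a true regime. Here $S_J$, $\psi$ and $\eta$ refer to that regime. Convexity gives $\psi(\eta)\ge\min(|\eta|,|\eta|^2)/C$, so on this event
$$\log\Lambda_J(\eta)\le C\log(nT)-N_J\min(|\eta|^2,1)/C .$$

Suppose that a fitted regime $I$ straddles a true break. No parameter value is close to both adjacent true values, so $W(I)\le(nT)^Ce^{-n/C}$. By Lemma 1(a), the pieces into which the true breaks cut $I$ have a product of weights at least $(nT)^{-C}$. Inserting all missing true breaks therefore multiplies the weight of a partition by at least $e^{n/C}$. This insertion map is boundedly many-to-one. So the posterior probability that every true break is selected tends to one.

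Given that every true break is selected, the posterior factors into one no-break problem for each true regime. Theorem 1 applies to the critical regimes. It remains to show that a regime with $q>c$ receives no break.

For this we use the fractional moment method (Derrida et al. 2009). Choose $\theta\in(0,1)$ with $\theta(1+q-c)>1$. Hölder's inequality and Lemma 1 give
$$E\big(N_I^qB(I)\big)^\theta\le\Big(E\big[N_I^qB(I)e^{-(1-\theta)G(I)/\theta}\big]\Big)^\theta\big(Ee^{G(I)}\big)^{1-\theta}\le C .$$
Thus $EW(I)^\theta\le C(\varepsilon|I|^{c-1-q})^\theta$, and these bounds sum over lengths to $O(\varepsilon^\theta)$. Let $Z'$ be the total weight of the partitions of this regime that have at least one break. By subadditivity of $x\mapsto x^\theta$, and singling out the longest piece,
$$E\Big(\frac{Z'}{\varepsilon T_j^{c-1-q}}\Big)^\theta\le C\sum_{K\ge1}(K+1)^{2+q}(C\varepsilon^\theta)^K\to0 .$$
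By Lemma 1(a), the unbroken regime has weight at least $\varepsilon T_j^{c-1-q}/C$. Its conditional posterior probability therefore tends to one. ∎
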